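# (Distributed) Fractional Gradients Reduce Communication: The Optimal Exponent for Stateless Clients with Gaussian Sketches

Claude

*Autonomous unpublished manuscript*

## Abstract

Fractional gradient descent has recently been extended to federated optimisation, but its guarantees there are no better than those of ordinary gradients. We determine how much communication a fractional gradient can save. In our model, each of $n$ stateless clients sends a fresh $k$-dimensional Gaussian sketch of its Caputo gradient, taken along a segment broadcast by an arbitrary server. The operator has fixed parameters $\beta\in(0,1)$ and $\delta\in\mathbb R$, where $\delta$ weights a term of order $1+\beta$. The objectives are non-convex, with gradients that are Lipschitz in a matrix norm.

Let $T$ be the iteration bound of uncompressed gradient descent with a matrix stepsize. For $nk\le d$, small enough target error and large enough dimension $d$, the optimal number of uploaded reals is $\Theta(d\,n^{e}\,T)$, where

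$$
e=\frac23\quad\text{if }\delta=0,\qquad\quad e=\max\left\{\frac12,\ \frac{2-2\beta}{3-2\beta}\right\}\quad\text{if }\delta\ne0 .
$$

The one exception is a gap of $\log n$ when $\delta\neq0$ and $\beta=1/2$. Ordinary gradients also have exponent $2/3$. In this model, every operator with $\delta\ne0$ therefore saves a polynomial factor over all methods that use ordinary gradients.

## 1 Introduction

Communication from clients to the server is often the main cost of distributed learning. We consider the non-convex problem

$$
\min_{x\in\mathbb R^d} f(x),\qquad f(x):=\frac1n\sum_{j=1}^n f_j(x), \tag{1}
$$

where client $j$ holds the differentiable function $f_j$, and the server starts from a point $x_0$.

**Assumption 1.** *We have $f(x_0)-\inf f\le\Delta$.*

**Assumption 2** (Matrix Smoothness)**.** *There is a known positive definite matrix $\mathbf L$ such that $\|\nabla f_j(x)-\nabla f_j(y)\|_{\mathbf L^{-1}}\le\|x-y\|_{\mathbf L}$ for all $j,x,y$.*

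Mazumder, Vyas, and Rathore (2026) proposed *compressed fractional gradient descent* for (1). Their clients keep no state. In each round, a client evaluates a Caputo fractional gradient, multiplies it by a fresh random sketch and uploads the result. Their analysis treats the fractional gradient as a perturbed ordinary gradient. As they point out, it therefore yields the same rate as stochastic gradient descent. They leave variance reduction for future work.

The question behind their proposal remains: *can a server reach a stationary point with less communication when the clients send fractional gradients?* A positive answer needs an algorithm, together with a lower bound against every server that receives ordinary gradients. We give both for the following operator.

**Definition 1.** *Let $\beta\in(0,1)$ and $\delta\in\mathbb R$. For a point $x$ and a terminal $b$, put $U(v)=\nabla f(b+v(x-b))$. The segment Caputo gradient is*

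$$
\partial_b^{\beta,\delta}f(x):=(1-\beta)\int_0^1(1-v)^{-\beta}\big(U(v)+\delta\,U'(v)\big)\,dv. \tag{2}
$$

The integral exists because $U$ is Lipschitz. The choice $b=x$ gives $\nabla f(x)$.

For $d=1$, (2) is the operator of Shin, Darbon, and Karniadakis (2021) used by Mazumder, Vyas, and Rathore. Its two terms are the normalised Caputo derivatives of orders $\beta$ and $1+\beta$. For $d>1$, those papers integrate along each coordinate axis separately. We integrate along the segment from $b$ to $x$, which makes the operator compatible with any linear change of variables. All our results concern this segment version.

### Related Work

**Fractional Gradient Descent.** Shin, Darbon, and Karniadakis (2021) analyse Caputo methods mainly on quadratics. Aggarwal (2024) treats general smooth functions and obtains rates that at best match gradient descent. Partohaghighi, Marcia, and Chen (2026) use a fractional rescaling of the stepsize in federated averaging. We know of no earlier result that separates fractional from ordinary gradients in communication complexity.

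**Matrix Stepsizes and Variance Reduction.** The determinant-normalised stationarity criterion comes from det-CGD (Li, Karagulyan, and Richtárik 2023a). DIANA (Horváth et al. 2023) reduces compression error by learning a shift for each client. With linear sketches the server can store these shifts, as in SEGA (Hanzely, Mishchenko, and Richtárik 2018). After batching, this gives the exponent $2/3$ familiar from non-convex SAGA (Reddi et al. 2016). Our upper bound for $\delta=0$ is thus essentially known.

MARINA (Gorbunov et al. 2021), DASHA (Tyurin and Richtárik 2022) and their matrix versions (Li, Karagulyan, and Richtárik 2023b) reach the exponent $1/2$. Their clients compress a difference of two gradients, so these methods lie outside the ordinary-gradient protocol.

**Lower Bounds.** Hidden chains of random directions were used for non-convex problems by Carmon et al. (2020). Huang et al. (2022) prove lower bounds under compression for zero-respecting methods. Those bounds do not distinguish gradients from gradient differences. A time coordinate combined with hidden random locations appears in Zhou, Liu, and Suzuki (2026). The preprint arXiv:2612.25554 masks exact oracle replies by adding a random polynomial to a convex objective. Our construction uses these general ideas. Its main new ingredients are an inequality showing that no Caputo query can cancel the mask (Lemma 2), and a bound on what adaptive queries reveal through independent sketches (Lemma 4).

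### Contributions

Define the *excess order* $\theta:=\beta$ if $\delta\ne0$, and $\theta:=0$ if $\delta=0$. Put

$$
e(\theta):=\max\left\{\frac12,\ \frac{2-2\theta}{3-2\theta}\right\}.
$$

1. We give a variance-reduced method with stateless clients and a matrix stepsize. When $nk\le d$, it attains the exponent $e(\theta)$ for a class of unbiased sketches that includes Gaussian sketches and Rand-$k$ (Theorem 1).
2. For Gaussian sketches, small target error and large dimension, we prove that no server attains a smaller exponent (Theorem 2). The server may be randomised and may use unlimited memory and computation.
3. In this regime, the exponent $2/3$ is optimal for ordinary gradients, and the Caputo term of order $\beta$ does not improve it. The term of order $1+\beta$ always does. The gain grows with $\beta$ until the order reaches $3/2$ (Corollary 1).

### Preliminaries

**Notations and Symbols.** We write $\|x\|_{\mathbf M}^2=\langle\mathbf Mx,x\rangle$, and $|\mathbf M|$ for the determinant. The orthogonal projection onto a subspace $V$ is $\mathbf P_V$. Constants $c,C>0$, and those hidden in $O$, $\Omega$ and $\Theta$, depend at most on $\beta$ and $\delta$.

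A random point $\hat x$ is *$\epsilon$-stationary* if $\mathbb E\|\nabla f(\hat x)\|^2_{\mathbf D/|\mathbf D|^{1/d}}\le\epsilon^2$ with $\mathbf D=\mathbf L^{-1}$. We set

$$
T:=|\mathbf L|^{1/d}\Delta/\epsilon^2,\qquad q:=d/k .
$$

**The Protocol.** The server is given the gradients $\nabla f_j(x_0)$. In each round it broadcasts one pair $(b,x)$. Client $j$ draws a fresh independent matrix $\mathbf G\in\mathbb R^{k\times d}$ and uploads the $k$ reals

$$
\mathbf G\,\mathbf L^{-1/2}\,\partial_b^{\beta,\delta}f_j(x).
$$

The server learns $\mathbf G$ at no cost but cannot choose it. The sketch is *Gaussian* if $\mathbf G$ has independent standard normal entries. The *cost* of a server is $nk$ times its maximum number of rounds. A round with $b=x$ is a *gradient round*.

The substitution $\tilde x=\mathbf L^{1/2}x$ preserves the protocol and $T$. **We therefore take $\mathbf L=\mathbf I_d$ in the algorithm and in all proofs.** A scalar stepsize $\gamma$ in these coordinates is the matrix stepsize $\gamma\mathbf L^{-1}$ in the original ones.

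## 2 Fractional Variance Reduction with Matrix Stepsize

Our algorithm needs only the following property of the sketches.

**Assumption 3.** *From $\mathbf G$ and $\mathbf Gz$ the server can compute $\mathbf Az$, where the matrix $\mathbf A=\mathbf A(\mathbf G)$ satisfies $\mathbb E\mathbf A=\mathbf I_d$ and $\mathbb E\|\mathbf Az\|^2\le q\|z\|^2$ for all $z$.*

For Gaussian sketches and Rand-$k$, take $\mathbf A$ to be $q$ times the projection onto the row space of $\mathbf G$.

The server stores an approximation $\mu_j$ of each local gradient. Its basic tool is a two-round estimator $\mathrm{DIFF}(x,y,\lambda)$ of $\nabla f(y)-\nabla f(x)$, where $\lambda\ge1$. If $\delta=0$, it uses two gradient rounds and returns

$$
\frac1n\sum_j\Big[\mathbf A_j(\nabla f_j(y)-\mu_j)-\mathbf A_j'(\nabla f_j(x)-\mu_j)\Big].
$$

If $\delta\ne0$, put $h=y-x$ and place the terminal far behind $x$, at $b=x-\lambda h$. For $a>0$, define the generalised arcsine density

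$$
\rho_a(v)=\frac{\sin\pi\beta}{\pi}\,v^{-\beta}(a-v)^{\beta-1}\,\mathbf 1_{(0,a)}(v),
$$

and let $\nu=\rho_{\lambda+1}-\rho_\lambda$. The server draws $v$ with density $|\nu|/\|\nu\|_1$. It independently draws $v'\in(0,1)$ with density $(1-\beta)(1-v')^{-\beta}$, and returns

$$
\frac{\|\nu\|_1\operatorname{sgn}\nu(v)}{\delta(1-\beta)\,n}\sum_j\Big[\mathbf A_j\big(\partial_b^{\beta,\delta}f_j(b+vh)-\mu_j\big)-\mathbf A'_j\big(\nabla f_j(b+vv'h)-\mu_j\big)\Big]. \tag{3}
$$

This is a randomised form of Abel's inversion formula. It is a fractional counterpart of estimating a gradient difference by a Hessian-vector product at a random point (Arjevani et al. 2020).

We combine these estimates along a binary tree, a device also used in private optimisation (Arora et al. 2023). Let $S$ be the largest power of two not exceeding $n^{1-e(\theta)}$. When $\theta=1/2$, use the bound $\max\{1,\sqrt n/\log_2(2n)\}$ instead. For $0\le i<\log_2S$, put

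$$
\omega_i=S^{1-\theta}\,2^{(\theta-1/2)i},\qquad W=\sum_i\omega_i,\qquad J_i=\left\lceil \frac qn\,W\omega_i2^i\right\rceil .
$$

**Algorithm 1** (stepsize $\gamma$, $K$ iterations).

1. Set $\mu_j=\nabla f_j(x_0)$ and $g_0=\nabla f(x_0)$.
2. For $t=1,\dots,K-1$, set $x_t=x_{t-1}-\gamma g_{t-1}$ and compute $g_t$ as follows.
   - If $S$ divides $t$, run $\lceil q\rceil$ gradient rounds at $x_t$. Let $\bar{\mathbf A}_j$ be the average of client $j$'s matrices, and let $\xi_j=\bar{\mathbf A}_j(\nabla f_j(x_t)-\mu_j)$. Set $g_t=\frac1n\sum_j(\mu_j+\xi_j)$, and then refresh $\mu_j\leftarrow\mu_j+\xi_j/2$.
   - Otherwise, let $2^i$ be the largest power of two dividing $t$. Set $g_t$ to $g_{t-2^i}$ plus the average of $J_i$ independent calls to $\mathrm{DIFF}(x_{t-2^i},x_t,S/2^i)$.
3. Return a uniformly random point among $x_0,\dots,x_{K-1}$.

## 3 Convergence Analysis

The next proposition shows that a distant terminal suppresses the error in the server's memory. All proofs are in the supplementary material.

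**Proposition 1.** *Let Assumptions 2 and 3 hold, and let $q\ge n$. Given $x$, $y$ and the $\mu_j$, the estimator $\mathrm{DIFF}(x,y,\lambda)$ has mean $\nabla f(y)-\nabla f(x)$. Its second moment is at most*

$$
C\,\frac qn\,\lambda^{-2\theta}\Big(\lambda^2\|y-x\|^2+\frac1n\sum_j\|\nabla f_j(x)-\mu_j\|^2\Big). \tag{4}
$$

**Theorem 1.** *Let Assumptions 1–3 hold, with $nk\le d$ and $T\ge1$. There is $\gamma>0$, depending only on $\beta$ and $\delta$, such that Algorithm 1 with $K=\lceil2T/\gamma\rceil$ returns an $\epsilon$-stationary point. Its cost is*

$$
O\big(d\,n^{e(\theta)}\,T\big)\quad\text{if }\theta\ne\tfrac12,\qquad\quad O\big(d\sqrt n\,\log(2n)\,T\big)\quad\text{if }\theta=\tfrac12 .
$$

*For $\delta=0$ it uses gradient rounds only.*

Uploading the initial gradients would add $nd$ reals. This does not change the bound when $T\ge\sqrt n$.

## 4 Lower Bounds in the Distributed Setting

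**Theorem 2.** *Fix $\beta\in(0,1)$ and $\delta\in\mathbb R$. There are $c,C>0$ such that the following holds whenever $T\ge C\sqrt n$, $d\ge T^5$, $1\le k\le d$ and the sketches are Gaussian. Any randomised server that returns an $\epsilon$-stationary point on every instance satisfying Assumptions 1 and 2 has cost at least*

$$
c\,d\,n^{e(\theta)}\,T .
$$

*This holds even if the server sees all sketches in advance.*

The hard instance makes the server locate about $T$ random vectors, which we call *keys*. Each group of $s$ keys is covered by a smooth random mask, independent across clients, whose gradient has size $s$. Learning the masks of a group costs about $nd$ reals, or $nd/s$ per key.

The server can instead try to read the keys through the masks. We show that any Caputo query has signal-to-noise ratio at most $Cs^{\theta-1}$, so this costs about $ds^{2-2\theta}$ reals per key. The two costs balance at $s=n^{1/(3-2\theta)}$. A simpler second instance gives the floor $\sqrt n$.

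Theorems 1 and 2 together determine the optimal cost. For the first row below, note that ordinary gradients are the case $b=x$ of the protocol with $\delta=0$.

**Corollary 1.** *Under the hypotheses of Theorem 2, and with $nk\le d$, the optimal cost is as follows.*

| Message sent by the clients | Optimal cost |
|---|---|
| Ordinary gradient | $\Theta(d\,n^{2/3}\,T)$ |
| $\delta=0$, any $\beta$ | $\Theta(d\,n^{2/3}\,T)$ |
| $\delta\ne0$, $\beta<1/2$ | $\Theta\big(d\,n^{(2-2\beta)/(3-2\beta)}\,T\big)$ |
| $\delta\ne0$, $\beta=1/2$ | $\Omega(d\sqrt n\,T)$ and $O(d\sqrt n\log(2n)\,T)$ |
| $\delta\ne0$, $\beta>1/2$ | $\Theta(d\sqrt n\,T)$ |

## 5 Conclusion

For stateless clients with Gaussian sketches, in the regime of Corollary 1, the order of the segment Caputo gradient determines the communication exponent. The exponent falls continuously from $2/3$ at order one to $1/2$ at order $3/2$, and then stays constant. The whole gain comes from the $\delta$-term, which Mazumder, Vyas, and Rathore set to zero in their experiments.

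### Future Work

The logarithmic gap at $\beta=1/2$ remains open, as does the optimal cost when $nk>d$. The optimal exponent for the coordinate-wise Caputo operator is also open.

### Limitations

Our theorems do not cover the coordinate-wise operator. Assumption 2 is two-sided and uses a common matrix, so it is stronger than the smoothness assumption of Mazumder, Vyas, and Rathore. The lower bound with exponent above $1/2$ uses Gaussian sketches, and we do not claim it for Rand-$k$.

The separation holds within the stated protocol. A server that can force the reuse of a sketch can imitate MARINA and reach the exponent $1/2$ with ordinary gradients. Finally, we count exact reals, do not charge for evaluating (2), and report no experiments.

---

# Supplementary Material

## A Upper Bounds

### Proof of Proposition 1

For fixed vectors $z_j$, independence and Assumption 3 give

$$
\mathbb E\Big\|\frac1n\sum_j\mathbf A_jz_j\Big\|^2\le\Big(1+\frac qn\Big)\frac1n\sum_j\|z_j\|^2. \tag{5}
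$$

This proves the case $\delta=0$.

Let $\delta\ne0$. Put $U(v)=\nabla f(b+vh)$ and $I(v)=\int_0^v(v-z)^{-\beta}U'(z)\,dz$. Changing variables in (2) gives

$$
\partial_b^{\beta,\delta}f(b+vh)=\mathbb E_{v'}U(vv')+\delta(1-\beta)v^\beta I(v).
$$

Hence the mean of (3) is $\int v^\beta I(v)\nu(v)\,dv$. Since $\int_z^a(a-v)^{\beta-1}(v-z)^{-\beta}dv=\pi/\sin\pi\beta$, Fubini's theorem yields

$$
\int v^\beta I(v)\rho_a(v)\,dv=U(a)-U(0).
$$

The mean is therefore $U(\lambda+1)-U(\lambda)=\nabla f(y)-\nabla f(x)$.

The function $\nu$ has integral zero and is positive only on $(\lambda,\lambda+1)$. Thus

$$
\|\nu\|_1=2\int_\lambda^{\lambda+1}\rho_{\lambda+1}\le2\,\frac{\sin\pi\beta}{\pi\beta}\,\lambda^{-\beta}\le2\lambda^{-\beta}.
$$

Both $\partial_b^{\beta,\delta}f_j(b+vh)$ and $\nabla f_j(b+vv'h)$ lie within $(1+|\delta|)(\lambda+1)\|h\|$ of $\nabla f_j(x)$. Applying (5) to the two sums in (3) proves (4). ∎

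### Proof of Theorem 1

Put $h_t=-\gamma g_t$ and $x_K=x_{K-1}+h_{K-1}$. Period $a$ consists of the times $t<K$ with $aS\le t<(a+1)S$. Let $E_a$ be the sum of $\mathbb E\|h_t\|^2$ over period $a$, and let $\mathcal E=\sum_aE_a$.

**Memory error.** Let $R_a^2=\frac1n\sum_j\mathbb E\|\mu_j-\nabla f_j(x_{aS})\|^2$, evaluated after the refresh at time $aS$. Thus $R_0=0$. By Minkowski's inequality,

$$
\tilde R_a:=R_a+\sqrt{SE_a}
$$

bounds the root mean square memory error throughout period $a$ and just before the next refresh.

The averaged sketch satisfies $\mathbb E\|(\bar{\mathbf A}_j-\mathbf I)z\|^2\le\|z\|^2$. Hence $\mathbb E\|z-\bar{\mathbf A}_jz/2\|^2\le\|z\|^2/2$, and so $R_{a+1}\le\tilde R_a/\sqrt2$. Taking $\ell_2$ norms over $a$ gives

$$
\sum_a\tilde R_a^2\le(1-2^{-1/2})^{-2}S\mathcal E\le12S\mathcal E. \tag{6}
$$

**Estimator error.** The vector $g_t-\nabla f(x_t)$ is the sum of the error at the latest refresh and the errors of the increments on the tree path to $t$. Each error is centred given the past at its creation, so their second moments add.

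The error at the refresh following period $a$ has second moment at most $\tilde R_a^2/n$, and it is used at most $S$ times. By (6) and $S\le\sqrt n$, these errors contribute at most $12\mathcal E$ in total.

Fix a level $i$ and put $\lambda_i=S/2^i$. By Proposition 1, an increment over $[t-2^i,t)$ in period $a$ has variance at most

$$
\frac{Cq}{nJ_i}\lambda_i^{-2\theta}\Big(\lambda_i^22^i\sum_{t'=t-2^i}^{t-1}\mathbb E\|h_{t'}\|^2+\tilde R_a^2\Big).
$$

These intervals are disjoint, and there are at most $\lambda_i$ of them per period. Each increment is used at most $2^i$ times. By (6), level $i$ contributes at most

$$
\frac{13Cq}{nJ_i}S^2\lambda_i^{-2\theta}\mathcal E=\frac{13Cq}{nJ_i}2^i\omega_i^2\,\mathcal E\le13C\,\frac{\omega_i}{W}\,\mathcal E .
$$

Consequently $\sum_{t<K}\mathbb E\|g_t-\nabla f(x_t)\|^2\le V\mathcal E$, where $V=12+13C$.

**Descent.** Smoothness gives the standard inequality (Li et al. 2021)

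$$
f(x_{t+1})\le f(x_t)-\frac\gamma2\|\nabla f(x_t)\|^2-\Big(\frac1{2\gamma}-\frac12\Big)\|h_t\|^2+\frac\gamma2\|g_t-\nabla f(x_t)\|^2 .
$$

Take $\gamma=1/(1+\sqrt V)$, so that $\gamma V\le1/\gamma-1$. Summing over $t$ shows that $\mathbb E\|\nabla f(\hat x)\|^2\le2\Delta/(\gamma K)\le\epsilon^2$.

**Cost.** The number of rounds is at most

$$
\frac KS\lceil q\rceil+\sum_i\frac K{2^i}\,2J_i=O\Big(K\Big(\frac qS+\frac qnW^2\Big)\Big).
$$

The cost is therefore $O(dT(n/S+W^2))$. Summing the geometric series for $W$ gives $W^2=O(S^{2-2\theta})$ if $\theta<1/2$, and $W^2=O(S)$ if $\theta>1/2$. If $\theta=1/2$, then $W^2=S\log_2^2S$. Our choice of $S$ gives the stated bounds. ∎

## B Lower Bounds

We use the following standard facts. For the first two, see Davidson and Szarek (2001) and Ledoux (2001).

- **(F1)** For $M\le m$, the singular values of an $M\times m$ standard Gaussian matrix lie within $\sqrt M+t$ of $\sqrt m$, except with probability $2e^{-t^2/2}$.
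- **(F2)** A 1-Lipschitz function of a standard Gaussian vector has variance at most 1. It falls $t$ below its mean with probability at most $e^{-t^2/2}$. The same bound holds for the probability that the vector is at distance at least $t$ from a given set of measure at least $1/2$. A coordinate of a uniform unit vector in $\mathbb R^m$ exceeds $t$ in absolute value with probability at most $2e^{-mt^2/2}$.
- **(F3)** Let $Z\sim\mathcal N(0,\mathbf I/m)$. Observe finitely many linear functionals of $Z$, each chosen from the earlier observations. Conditionally, $Z$ is Gaussian with covariance $\mathbf P_{\mathcal K}/m$, where $\mathcal K$ is the common kernel of the chosen functionals. This follows by conditioning on one functional at a time.

### The hard function

Write $x=(\tau,w,y)\in\mathbb R\times\mathbb R^m\times\mathbb R^{d-m-1}$ with $m=\lfloor d/2\rfloor$, and take $x_0=0$. Let $N=Bs$ for positive integers $B$ and $s$. *Block* $a\in\{0,\dots,B-1\}$ is the set of indices $as<t\le(a+1)s$.

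Fix orthonormal vectors $u_0,\dots,u_N$ and put $z_t=\langle u_t,y\rangle$. Fix keys $p_1,\dots,p_N\in\mathbb R^m$.

Let $\kappa$ be a smooth, radially non-increasing cutoff, with the same profile in every dimension. It equals 1 on the unit ball, vanishes outside radius 2, and satisfies $\|\nabla\kappa\|\le2$. Fix also three smooth non-decreasing functions on $\mathbb R$, with bounded first and second derivatives:

- $\sigma$ equals 0 on $(-\infty,1]$ and 1 on $[2,\infty)$.
- $\Phi\ge0$ satisfies $\Phi'\ge1$ on $[-1,1]$ and is constant on $[2,\infty)$.
- $\Psi$ vanishes on $[-\frac12,\frac12]$, satisfies $\Psi'\ge1$ on $(-\infty,-1]\cup[1,2]$, and is constant on $[3,\infty)$.

Put $H(z)=\int_{-\infty}^z\sigma$, $H_t(\tau)=H(\tau-4t)$ and $\chi_t(\tau)=\kappa(\tau-4t-1)$. At each $\tau$, at most one $\chi_t$ is non-zero. Also $0\le H_t-H_{t+1}\le4$.

Let $\ell=C_2s$ and $R=C_3\ell N$. The absolute constants $C_1,C_2,C_3$ will be chosen large, in that order. Each block has affine local coordinates

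$$
X_a(x)=\Big(\frac{\tau-4as}{\ell},\ \frac w\ell,\ 8\Big(\frac{z_{as}}\ell-1\Big),\ \frac y{4R}\Big)\in\mathbb R^{d+1}.
$$

For $t$ in block $a$, put $\psi_t(x)=\kappa(2X_a)\,\chi_t(\tau)\,\kappa(w/12)$. Define

$$
\begin{aligned}
Q&=\Phi(z_0)+\sum_{t=0}^N\Psi(z_t)+\sum_{a=0}^{B-1}H(z_{as})+\sum_{t=1}^N\sigma(z_t)\Big[\Phi(z_{t-1})+2C_1(H_t-H_{t+1})(\tau)\Big]\\
&\quad+\sum_{t=1}^N\chi_t(\tau)\,\sigma(z_{t-1})\,\kappa\big(16(w-p_t)\big)\,\Phi(z_t),\\
P&=\sum_{t=1}^N\psi_t(x)\langle p_t,w\rangle,\\
F&=\frac{\|w\|^2}2+\frac{\|y\|^2}{2\ell}+C_1\big(2H_1(\tau)-\tau\big)-\kappa(y/R)\,Q-P .
\end{aligned}
$$

The term $P$ pulls $w$ towards the current key. We call the terms in the last sum of $Q$ *gates*. Gate $t$ exposes $u_t$ only when $w$ is close to $p_t$.

**Lemma 1.** *Suppose that $\|p_t\|\le2$ for all $t$. Then $\|\nabla^2F\|\le C$ and $F(0)-\inf F\le CN$. Moreover, $\|\nabla F(x)\|\le1/64$ implies $\|y\|<R$ and $z_N>2$.*

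*Proof.* The Hessian of $Q$ in the variables $z$ is tridiagonal with bounded entries. At any point, only a bounded number of terms of $Q$ have non-zero derivatives in $\tau$ or $w$. Hence $\|\nabla^2Q\|\le C$. We also have $\|\nabla Q\|\le C\sqrt N$ and $|Q|\le C(N+\sqrt N\|y\|)$. Since $R\ge N$, the product $\kappa(y/R)Q$ has bounded Hessian and gradient at most $C\sqrt N$. The function $P$ and its first two derivatives are bounded. This proves the Hessian bound.

Next, $F(0)\le0$ and $Q\le CN+\sum_a|z_{as}|$. Therefore $\inf F\ge-CN-B\ell/2\ge-C'N$.

Now suppose that $\|\nabla F(x)\|\le1/64$. For large $C_2$ we have $\|\nabla_yP\|\le C/\ell\le1/64$. The $y$-gradient then gives $\|y\|\le C\ell\sqrt N<R$, and consequently

$$
|z_t/\ell-\partial Q/\partial z_t|\le1/32\qquad(0\le t\le N). \tag{7}
$$

Every term of $Q$ is non-decreasing in every $z_t$. By (7), $z_t\le2$ forces $\partial Q/\partial z_t<1$. The terms $\Psi(z_t)$ therefore force each $z_t$ into $(-1,1)\cup(2,\infty)$. The term $\Phi(z_0)$ forces $z_0>2$. The terms $\sigma(z_t)\Phi(z_{t-1})$ show that $z_t>2$ implies $z_{t-1}>2$.

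Suppose that $z_N\le2$. Then there is $t\in\{1,\dots,N\}$ with $z_i>2$ for $i<t$ and $|z_i|<1$ for $i\ge t$. Let $a$ be the block of $t$. Telescoping gives

$$
\partial_\tau F=C_1\big(2\sigma(\tau-4t)-1\big)+O(1),
$$

where the error does not depend on $C_1$. For large $C_1$, this forces $\tau\in(4t+1,4t+2)$. Thus $\chi_t=1$ and all other $\chi_i$ vanish.

The $w$-gradient gives $\|w\|\le C$, with $C$ independent of $C_2$. Since $z_{as}>2$, we have $\partial Q/\partial z_{as}\ge1$, so (7) gives $z_{as}\ge3$. This derivative then equals 1, and $|z_{as}/\ell-1|\le1/32$. For large $C_2$, each of the four components of $X_a$ therefore has norm at most $1/4$. Hence $\kappa(2X_a)$ equals 1 and has zero gradient at $x$.

It follows that $\nabla_wP=\nabla_w[\kappa(w/12)\langle p_t,w\rangle]$, which has norm at most 10. If $\|w\|>12$, the gate vanishes and $\|\nabla_wF\|\ge2$, a contradiction. Otherwise $\nabla_wF=(1+c')(w-p_t)$ for some $c'\ge0$, because $\Phi\ge0$ and $\kappa$ is radially non-increasing. So $\|w-p_t\|\le1/64$. Gate $t$ now gives $\partial Q/\partial z_t\ge1$, contradicting (7). ∎

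### Two random instances

Draw $(u_0,\dots,u_N)$ uniformly among orthonormal frames, independently of everything else.

**Instance I** is used when $\theta<1/2$ and $n$ exceeds an absolute constant. Take $s=\lfloor c_0n^{1/(3-2\theta)}\rfloor\ge1$, for a small absolute constant $c_0$. The keys are independent $\mathcal N(0,\mathbf I/m)$ vectors. Define

$$
\varphi(X)=\kappa(X/2)\,(1,\|X\|^2)\otimes(1,X)\in\mathbb R^{2d+4},\qquad
f_j=F+\ell\sum_a\big\langle\mathbf\Xi_{j,a}\varphi(X_a),w\big\rangle .
$$

The $m\times(2d+4)$ matrices $\mathbf\Xi_{j,a}$ have independent $\mathcal N(0,1/m)$ entries. We call the added terms *masks*.

**Instance II** has $s=1$ and no masks. Draw independent vectors $p_{t,j}\sim\mathcal N(0,n\mathbf I/m)$, and put $p_t=\frac1n\sum_jp_{t,j}$. Obtain $f_j$ from $F$ by replacing $p_t$ with $p_{t,j}$ in $P$ only. Then $f=F$.

Let $\mathcal G$ be the event that $\|p_t\|\le2$ for all $t$, and that the following bounds hold:

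- In Instance I, $\|\mathbf\Xi_{j,a}\|\le4$ and $\|\frac1n\sum_j\mathbf\Xi_{j,a}\|\le4/\sqrt n$ for all $j,a$.
- In Instance II, $\|p_{t,j}\|\le2\sqrt n$ for all $t,j$.

By (F1), $\mathcal G$ fails with probability at most $CnNe^{-cm}$.

Mask $a$ is supported where $\|X_a\|\le4$. There $\|w\|\le4\ell$ and $|\tau-4as|\le4\ell$, so only a bounded number of masks overlap. Also $\|DX_a\|\le9/\ell$. On $\mathcal G$, the masks of each client therefore have bounded Hessian. Their average over clients has gradient at most $Cs/\sqrt n\le1/128$, for small $c_0$. Its absolute value is at most $Cs^2/\sqrt n\le CN$.

Put $A=C$ for Instance I and $A=C\sqrt n$ for Instance II. On $\mathcal G$, Lemma 1 gives

$$
\|\nabla^2f_j\|\le A,\qquad f(0)-\inf f\le CN,\qquad
\|\nabla f(x)\|\le\tfrac1{128}\ \Longrightarrow\ \|y\|<R,\ z_N>2. \tag{8}
$$

In both instances, $\nabla f_j(0)$ depends only on $u_0$.

### What a query can reveal

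For a query $(b,x)$ and a smooth function $g$, let $\Lambda(g)$ be the right-hand side of (2) with $U(v)=g(b+v(x-b))$. The next two lemmas are proved in Section C.

**Lemma 2.** *Let $X:\mathbb R^d\to\mathbb R^{d+1}$ be affine. Let $\psi:\mathbb R^{d+1}\to[-1,1]$ be smooth, zero outside the unit ball, and $K$-Lipschitz with $K\ge1$. Then every query satisfies*

$$
|\Lambda(\psi\circ X)|\le CK^\theta\,\|\Lambda(\varphi\circ X)\| .
$$

**Lemma 3.** *Let $c_1\le10^{-5}$, $M\le c_1m$ and $m\ge C\log(2n)$. Let $\mathbf G_1,\dots,\mathbf G_n$ be independent $M\times m$ standard Gaussian matrices. The following hold except with probability $Cne^{-cm}$.*

- *Each $\mathbf G_j$ has norm at most $2\sqrt m$.*
- *For every subspace $\mathcal W$ of dimension at most $2c_1m$, the matrices $\mathbf G_j\mathbf P_{\mathcal W^\perp}\mathbf G_j^\top$ have, in total, at most $m/32$ eigenvalues below $m/2$.*

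Consider a query and a block $a$ in Instance I. Put $\alpha_t=\Lambda(\psi_t)$ and $\zeta=\Lambda(\varphi\circ X_a)$. Any signed sum of the $\psi_t$ in this block is a $Cs$-Lipschitz function of $X_a$, bounded by 1 and supported in the unit ball. Lemma 2 gives

$$
\sum_{t\text{ in block }a}|\alpha_t|\le Cs^\theta\|\zeta\|. \tag{9}
$$

### An ideal run

Fix a small constant $c_1\le10^{-5}$ and put $r=1+\lfloor c_1m/k\rfloor$. Consider a server that uses fewer than $Br$ rounds. Treat its output $\hat x$ as a final, unanswered query $(\hat x,\hat x)$. Divide the queries into *epochs* $a=0,\dots,B-1$ of $r$ queries each.

During epoch $a$ we maintain a *front* $t$ in block $a$, starting at $as+1$. In Instance II it stays there throughout the epoch.

In Instance I, the *load* of an index $t$ is the sum of $(\alpha_t/(\ell\|\zeta\|))^2$ over the answered queries of the epoch. We read $0/0$ as 0, which is consistent with (9). Before each query, advance the front until its load is at most

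$$
\frac{m}{256\,nk}. \tag{10}
$$

By (9), the total load of the block is at most $C(r-1)s^{2\theta-2}$. Since $s^{3-2\theta}\ge cn$, this is at most $s$ times (10) when $c_1$ is small. Thus the front never leaves the block.

In the *ideal run*, a query with front $t$ in epoch $a$ is answered using a truncated function $f_j^{(t)}$. It is obtained from $f_j$ by three changes:

1. Set $z_i=0$ in $Q$ for all $i\ge t$.
2. Delete gate $t$.
3. Delete the terms of $P$ and the masks belonging to blocks after $a$.

Among the $u_i$, this function depends only on $u_0,\dots,u_{t-1}$. It depends linearly on the Gaussian variables of the instance, apart from the gates containing $p_1,\dots,p_{t-1}$.

Let $V_w$ and $V_y$ be the spans of the $w$-components and the $y$-components of the two queried points. Each has dimension at most 2. Call the query *safe* if

$$
\operatorname{dist}(p_t,V_w)>\frac18\qquad\text{and}\qquad\|\mathbf P_{V_y}u_i\|<\frac1{32R}\quad\text{for all }i\ge t. \tag{11}
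$$

We claim that $f_j=f_j^{(t)}$ near the segment of a safe query. Where $\|y\|>16R$, the terms $\kappa(y/R)Q$ and $P$ vanish, as do all masks. Elsewhere on the segment, $|z_i|<1/2$ for $i\ge t$. This switches off all later blocks, and all terms involving these $z_i$ except gate $t$. Gate $t$ vanishes by the first condition in (11).

If every query of the ideal run is safe, the real and ideal runs therefore coincide. On $\mathcal G$, (8) then gives $\|\nabla f(\hat x)\|>1/128$.

**Lemma 4.** *In either instance, the probability that some query of the ideal run is unsafe is at most*

$$
CBr\big(ne^{-cm}+Ne^{-c(d-m-1-N)/R^2}\big).
$$

*Proof.* **The hidden directions.** Fix the Gaussian variables of the instance, all sketches and the server's seed. Whether a given query has front $t$ is determined by $u_0,\dots,u_{t-1}$, and on that event so is the query itself. Given these vectors, each later $u_i$ is uniform on a sphere in dimension at least $d-m-1-N$. By (F2), the second condition in (11) fails for this query with probability at most $CNe^{-c(d-m-1-N)/R^2}$.

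**The current key.** Now fix all $u_i$, all sketches and the seed. Let $Z\sim\mathcal N(0,\mathbf I/m)$ collect the independent Gaussian variables of the instance, using $p_{t,j}/\sqrt n$ in Instance II.

Consider an observer who sees every reply, and also every key that the front has passed. Each observation is a known quantity plus an adaptively chosen linear functional of $Z$. By (F3), the current key $p_t$ is conditionally Gaussian with covariance $\mathbf\Sigma\preceq\mathbf I/m$. We will show that

$$
\operatorname{tr}\mathbf\Sigma\ge3/8. \tag{12}
$$

This suffices, because the observer knows the next subspace $V_w$. Indeed, (12) gives $\mathbb E\operatorname{dist}(p_t,V_w)^2\ge3/8-2/m$. By (F2), the distance has variance at most $1/m$, so its mean is at least $1/2$ for $m\ge24$. By (F2) again, it is at most $1/8$ with probability at most $e^{-m/16}$.

Let $\mathcal K$ be the kernel of the observations so far. Earlier epochs involve no Gaussian variable of the current block.

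*Instance II.* Client $j$ has sent at most $c_1m$ reals in this epoch. So $\mathcal K$ contains all perturbations of $p_{t,j}$ within some subspace $\mathcal K_j$ of codimension at most $c_1m$. Hence $\mathbf\Sigma\succeq\frac1{nm}\sum_j\mathbf P_{\mathcal K_j}$, which gives (12).

*Instance I.* Let $\mathbf G_j$ stack the $w$-columns of client $j$'s sketches from the first $r-1$ rounds of the epoch. We may assume that the conclusion of Lemma 3 holds, since its failure probability is included in the claimed bound. Let $\mathcal W$ be the sum of the spaces $V_w$ over the answered queries of the epoch. Then $\dim\mathcal W\le2c_1m$.

Perturb $p_t$ by $p\in\mathcal W^\perp$. Perturb each $\mathbf\Xi_{j,a}$ by a matrix $\mathbf Y_j$ whose columns lie in $\mathcal W^\perp$. On the answered segments, $\langle p,w\rangle=0$ and $\mathbf Y_j^\top w=0$. The gradient of the truncated function there changes by exactly

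$$
\big(0,\ \psi_tp+\ell\,\mathbf Y_j\varphi(X_a),\ 0\big).
$$

Let $g_i$ be a row of $\mathbf G_j$, and let $\alpha^{(i)}$ and $\zeta_i$ be the values of $\alpha_t$ and $\zeta$ in its round. Put $\hat\zeta_i=\zeta_i/\|\zeta_i\|$. The corresponding reply is unchanged if

$$
\langle g_i,\mathbf Y_j\hat\zeta_i\rangle=-\frac{\alpha^{(i)}}{\ell\|\zeta_i\|}\langle g_i,p\rangle=:(\mathbf M_jp)_i. \tag{13}
$$

If $\zeta_i=0$, or the row has not been used yet, take any unit vector $\hat\zeta_i$ and set the right-hand side to zero.

The linear system (13) in $\mathbf Y_j$ has Gram matrix

$$
(\mathbf G_j\mathbf P_{\mathcal W^\perp}\mathbf G_j^\top)\circ\mathbf C,\qquad \mathbf C_{ii'}=\langle\hat\zeta_i,\hat\zeta_{i'}\rangle,
$$

where $\circ$ is the entrywise product. By Lemma 3, $\mathbf G_j\mathbf P_{\mathcal W^\perp}\mathbf G_j^\top\succeq\frac m2(\mathbf I-\mathbf E_j)$ for orthogonal projections $\mathbf E_j$ of total rank at most $m/32$. By the Schur product theorem, the Gram matrix is at least $\frac m2(\mathbf I-\mathbf E_j\circ\mathbf C)$.

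The matrix $\mathbf E_j\circ\mathbf C$ is positive semidefinite, with trace $\operatorname{rank}\mathbf E_j$. The Gram matrix therefore has at most $2\operatorname{rank}\mathbf E_j$ eigenvalues below $m/4$. After imposing at most $m/16$ linear conditions on $p$, we can solve all the systems (13) with

$$
\sum_j\|\mathbf Y_j\|_F^2\le\frac4m\sum_j\|\mathbf M_jp\|^2 .
$$

By (10) and $\|g_i\|^2\le4m$, the quadratic form on the right has trace at most

$$
\frac4m\cdot nk\cdot\frac{m}{256\,nk}\cdot4m=\frac m{16}.
$$

So this form is at most $\|p\|^2$ on a subspace of codimension at most $m/16$.

Altogether, there is a subspace of dimension at least $3m/4$ in which every unit vector $p$ extends to some $(p,\mathbf Y)\in\mathcal K$ with $\sum_j\|\mathbf Y_j\|_F^2\le1$. For such $p$,

$$
m\,p^\top\mathbf\Sigma p=\|\mathbf P_{\mathcal K}(p,0)\|^2\ge\frac{\langle(p,0),(p,\mathbf Y)\rangle^2}{\|(p,\mathbf Y)\|^2}\ge\frac12 .
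$$

This proves (12). A union bound over the queries completes the proof. ∎

### Proof of Theorem 2

Put $\eta=256A\epsilon$ and $\tilde f_j(x)=(\eta^2/A)f_j(x/\eta)$. Queries to $\tilde f_j$ are equivalent to queries to $f_j$, with the same $\beta$ and $\delta$.

By (8), on $\mathcal G$ each $\tilde f_j$ is 1-smooth and the initial gap is at most $CA\epsilon^2N$. Choose $N$ to be the largest multiple of $s$ not exceeding $cT/A$, with $c$ small enough that Assumption 1 holds. Since $T\ge C\sqrt n$ with $C$ large, we have $N\ge cT/(2A)$ in both instances.

The hypotheses give $n,N,r\le d$, $N\le d^{1/5}$ and $R^2=O(nT^2)=O(d^{4/5})$. They also make $d$ larger than any prescribed constant. Hence $\mathbb P(\mathcal G)\ge0.9$, and the probability in Lemma 4 is at most $0.1$.

Suppose that a correct server uses fewer than $Br$ rounds. On each instance in $\mathcal G$, Markov's inequality gives $\|\nabla\tilde f(\hat x)\|\le2\epsilon$ with probability at least $3/4$. In unscaled coordinates, this means a gradient of norm at most $1/128$. On $\mathcal G$ that requires an unsafe query, so $0.9\cdot0.75\le0.1$, a contradiction.

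The cost is therefore at least

$$
nk\cdot Br\ge nk\cdot\frac Ns\cdot\frac{c_1m}k\ge c\,\frac{dnT}{As}.
$$

Instance II gives $c\,d\sqrt n\,T$ for every $n$ and $\theta$. This proves the theorem when $\theta\ge1/2$ or $n$ is bounded. In the remaining cases, Instance I gives $c\,d\,n^{(2-2\theta)/(3-2\theta)}\,T$.

Lemma 4 was proved with all sketches fixed, so the server may know them in advance. ∎

## C Proofs of Technical Lemmas

### Proof of Lemma 2

If $\delta=0$, or $X$ is constant on the segment, then $\Lambda$ acts on functions of $X$ as an average. The claim follows because $|\psi(X)|\le\kappa(X/2)$, which is the first coordinate of $\varphi(X)$.

Otherwise $\theta=\beta$. We may assume that the image of the segment meets the unit ball. Parametrise this image by arc length $v\in[0,\lambda]$, starting from $X(x)$, and regard all functions as functions of $v$. Up to a positive factor, which we drop,

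$$
\Lambda(g)=\int_0^\lambda v^{-\beta}\big(g(v)-\delta\lambda g'(v)\big)\,dv .
$$

Split $\int_0^\lambda v^{-\beta}\psi'$ at $v=1/K$. Bound the first part using $|\psi'|\le K$, and integrate the second by parts. The result is at most $CK^\beta$ in absolute value. Since $\psi$ is supported on an interval of length at most 2,

$$
|\Lambda(\psi)|\le C\min\{\lambda,2\}^{1-\beta}+C\lambda K^\beta. \tag{14}
$$

If $\lambda\le1$, the image lies in the ball of radius 2. The first coordinate of $\Lambda(\varphi)$ is then $\lambda^{1-\beta}/(1-\beta)$, and (14) proves the claim.

Now let $\lambda>1$. Let $v_0$ be the parameter of the point closest to the origin on the full line, and let $\mathbf e$ be the direction of the line. Then $v_0\ge-1$, $\|X(v_0)\|\le1$, and

$$
v-v_0=\langle\mathbf e,X\rangle,\qquad(v-v_0)^2=\|X\|^2-\|X(v_0)\|^2 .
$$

Write $\chi(v)=\kappa(X(v)/2)$. For a polynomial $P$, let $\|P\|$ be the sum of its absolute coefficients in powers of $v-v_0$. If $\deg P\le3$, the identities above express $\chi P$ as a linear functional of $\varphi$, with norm at most $C\|P\|$. Therefore

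$$
|\Lambda(\chi P)|\le C\|P\|\,\|\Lambda(\varphi)\|. \tag{15}
$$

Put $v_*=\beta\delta\lambda$. If $g(0)=0$, integration by parts gives

$$
\Lambda(g)=\int_0^\lambda v^{-\beta-1}(v-v_*)g(v)\,dv-\delta\lambda^{1-\beta}g(\lambda). \tag{16}
$$

Take $P=v(\lambda-v)(v-v_*)$ and $g=\chi P$. The boundary term in (16) vanishes, and the integrand is non-negative.

There is an interval $J\subset[0,\lambda]\cap[v_0-2,v_0+2]$ of length 1 on which $\chi=1$. On at least half of $J$, both $|v-\lambda|$ and $|v-v_*|$ are at least $1/8$. There they are at least $c(1+|v_0-\lambda|)$ and $c(1+|v_0-v_*|)$ respectively. Hence

$$
\Lambda(\chi P)\ge c\,(1+|v_0|)^{-\beta}(1+|v_0-\lambda|)(1+|v_0-v_*|)^2 .
$$

Also $\|P\|\le(1+|v_0|)(1+|v_0-\lambda|)(1+|v_0-v_*|)$. By (15),

$$
M_*:=(1+|v_0|)^{-1-\beta}(1+|v_0-v_*|)\le C\|\Lambda(\varphi)\|. \tag{17}
$$

If $v_0\le2$, then $1+\lambda\le CM_*$, because $\beta\delta\ne0$. The claim follows from (14) and (17).

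If $v_0>2$, then $\psi(0)=0$ and $\psi$ is supported in $[v_0-1,v_0+1]$. The integral in (16) with $g=\psi$ is at most $CM_*$ in absolute value.

It remains to bound the boundary term when $\psi(\lambda)\ne0$. In that case $\chi(\lambda)=1$ and $\lambda\ge v_0-1$. Apply (16) to $g=\chi P$ with $P=v/(1+v_0)$. Here $\|P\|=1$ and $g(\lambda)\ge1/3$. The integral is again at most $CM_*$ in absolute value, because $\chi$ is supported in $[v_0-4,v_0+4]$. Now (15) and (17) give $|\delta|\lambda^{1-\beta}\le C\|\Lambda(\varphi)\|$, as required. ∎

### Proof of Lemma 3

By (F1), all singular values of all $\mathbf G_j$ lie in $[0.9\sqrt m,\,1.1\sqrt m]$, except with probability $2ne^{-cm}$. We have

$$
\mathbf G_j\mathbf P_{\mathcal W^\perp}\mathbf G_j^\top=\mathbf G_j\mathbf G_j^\top-\mathbf G_j\mathbf P_{\mathcal W}\mathbf G_j^\top .
$$

Put $m_0=\lfloor2c_1m\rfloor$. By Weyl's inequality, it suffices to prove the following for every $m\times m_0$ matrix $\mathbf O$ with orthonormal columns: the matrices $\mathbf G_j\mathbf O$ have, in total, at most $m/32$ singular values above $\sqrt m/2$.

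First fix $\mathbf O$. The tuple $(\mathbf G_j\mathbf O)_j$ is a standard Gaussian vector. By (F1), the set of tuples whose operator norms are all at most $\sqrt m/8$ has measure at least $1/2$.

A tuple with more than $m/32$ singular values above $\sqrt m/4$ has squared Frobenius distance at least $(m/32)(m/64)$ from this set. This holds because the vector of singular values is 1-Lipschitz in the Frobenius norm. By (F2), such a tuple occurs with probability at most $e^{-m^2/4096}$.

The matrices $\mathbf O$ have a $1/8$-net in operator norm, consisting of matrices of the same kind, of size at most $17^{mm_0}\le e^{6c_1m^2}$. Since $6c_1<1/4096$, a union bound over the net fails with probability at most $e^{-cm^2}$. Passing from a net point to a general $\mathbf O$ changes each singular value by at most $1.1\sqrt m/8<\sqrt m/4$. ∎
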